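# HOW MANY DRAWS ARE ENOUGH: A SHARP THRESHOLD FOR MONTE CARLO GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free guidance is often scaled by combining $K$ weighted draws at every sampling step. Recent counterexamples show that the distribution of the weights need not determine the accuracy of one step. They leave open whether a population summary can control the final output. We answer this question for stochastic samplers that draw from their own continuations, which are exact posterior draws for an exact diffusion model. In the small-step limit, we bound the error of the guided output using only the law of one unguided sample's weight. The constants are absolute, and neither dimension nor smoothness enters. A converse shows that, when the log-weights concentrate, the budget needed in the worst case is $e^{(1+o(1))\mathrm{KL}}$, where KL is the divergence of the target from the model. Below this budget, exact draws give no protection. Essentially every scaling curve occurs, and guidance can be arbitrarily worse than no guidance for all $K$ from two up to a constant multiple of $e^{\mathrm{KL}}$, although a single draw never hurts on average. For a derivative-free rule, we prove a similar upper bound uniformly in the number of sampling steps.

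## 1 INTRODUCTION

Training-free guidance steers a pretrained sampler with output law $p$ toward a target $\pi\propto p\,e^{-\lambda J}$ (Chung et al., 2023). The exact guide involves a conditional expectation, and a direct use of test-time compute is to estimate it from $K$ weighted draws (Song et al., 2023). Cheap Gaussian draws leave a bias that no budget removes. Recent methods therefore invest in accurate posterior draws (Geyfman et al., 2026; Holderrieth et al., 2026; Potaptchik et al., 2026).

Anonymous (2026) finds that the returns to such scaling are erratic. That work constructs two objectives with identical weight laws for which averaging Gaussian draws has opposite effects on gradient error. It also shows that per-step error does not determine terminal utility, and it identifies summary-to-gain bounds as a missing ingredient. Two questions remain once the draws are correct. Do the weights then say anything about the final output? And does a larger budget then help?

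Existing theory answers neither question in general. Convergence as $K\to\infty$ is known under regularity assumptions (Potaptchik et al., 2026; Q. Zhu et al., 2026), and finite budgets have been analyzed for Gaussian and Gaussian-mixture data (Dandapanthula & Boffi, 2026). For a single importance-sampling estimate, the required budget is about $e^{\mathrm{KL}(\pi\|p)}$ (Chatterjee & Diaconis, 2018). Guidance, however, estimates a gradient at arbitrarily many states, and each error changes the states visited later.

Our upper bound avoids estimating errors one step at a time. The relevant gradients are the Brownian integrands of martingales built from the weights. Their directions are unknown, but their total squared length along the trajectory is a variance that the weight law determines. Our negative results use the same martingales to place an arbitrary decision tree inside a given sampler.

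The paper makes three contributions:

1. **A budget threshold**: we bound the final output error by the weight law alone, and prove a converse for every bounded weight law. Together these identify the worst-case sample size of Monte Carlo guidance.
2. **Failure below the threshold**: with the sampler and the weight law fixed, the outcome at each budget can be prescribed almost freely. Guidance can remain arbitrarily harmful almost until the upper bound takes effect.
3. **The responsible component**: we trace the harm to self-normalization. Unweighted averaging and leave-one-out normalization never increase the expected loss.

## 2 SETUP

### 2.1 SAMPLER AND TARGET

Time $t\in[0,1]$ runs from noise to data. The sampler is a strong solution of

$$dX_t=v_t(X_t)\,dt+\sigma_t\,dB_t \tag{1}$$

in $\mathbb R^d$, with deterministic $X_0$ and output $X_1\sim p$. The drift may be learned. The reverse SDE of an exact diffusion model, started from pure noise, takes this form after rescaling state and time. For other samplers with a random initial state, our results apply conditionally on that state.

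The objective $J$ is a measurable loss with $\mathbb E_p|J|<\infty$ and $\mathbb E_pe^{-\lambda J}<\infty$, where $\lambda>0$. The normalized weight and the target are

$$W=\frac{e^{-\lambda J}}{\mathbb E_pe^{-\lambda J}},\qquad d\pi=W\,dp.$$

The *weight law* is the law of $W$ under $p$. Adding the drift $\sigma_t^2\nabla_x\log\mathbb E[W\mid X_t=x]$ to Equation 1 produces $\pi$ exactly.

Our negative results concern *diffuse* samplers. This means that $p$ has no atoms and that, for every $t<1$, the conditional law of $X_1$ given the past is almost surely absolutely continuous with respect to $p$. By Bayes' rule, an exact diffusion model of atomless data is diffuse.

### 2.2 SCALING BY LOCAL DRAWS

At the current state we run $K$ independent unguided continuations. They have outputs $X^{(i)}$, weights $W_i$ and normalized weights $\tilde w_i=W_i/\sum_jW_j$. We study two ways of using them.

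**Weighted gradients.** The standard guide is $\sum_i\tilde w_i\nabla_x[-\lambda J(X^{(i)})]$. Let $\varphi_t(u)=\mathbb E[e^{-uW}\mid X_t=x]$. When differentiation commutes with expectation, the identity $1/S=\int_0^\infty e^{-uS}du$ shows that the mean of this guide is

$$-K\int_0^\infty\varphi_t(u)^{K-1}\,\nabla_x\varphi_t(u)\,\frac{du}{u}. \tag{2}$$

With fresh draws at each step, fluctuations around the mean average out as the step size vanishes. As in Dandapanthula & Boffi (2026), we study this limit. Thus $q_K$ denotes the output law when $\sigma_t^2$ times Equation 2 is added to the drift. This definition does not require $J$ to be differentiable.

**Rollout resampling.** A derivative-free alternative selects continuation $i$ with probability $\tilde w_i$, keeps its first step, and repeats. It applies to any sequential sampler with finitely many steps, including an autoregressive model. Its output law is $q_K^{\rm roll}$, and no limit is involved.

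We measure error by the squared Hellinger distance $H^2(q,\pi)=1-\int\sqrt{dq\,d\pi}$. Every utility $U$ with values in $[0,1]$ satisfies $|\mathbb E_qU-\mathbb E_\pi U|\le\sqrt2\,H(q,\pi)$. Throughout, $c$, $C$ and $C_0$ are positive absolute constants.

## 3 WHAT THE WEIGHT LAW DETERMINES

### 3.1 THE REQUIRED BUDGET

For $M\ge1$, we summarize the upper and lower tails of the weight law by

$$a_M=\mathbb E_\pi\log(1+W/M),\qquad b_M=\mathbb E_p\log(1+M/W).$$

The first is small when $M$ exceeds the weights typical of the target. The second is at most $\log(1+M)+\mathrm{KL}(p\|\pi)$, by Jensen's inequality.

**Theorem 3.1** (Weight-law bounds). *Let $K\ge2$.*

1. *For every sampler, objective and $M\ge1$,*
$$H^2(q_K,\pi)\le C\Big[a_M+\frac MK\log(2+b_M)\Big]. \tag{3}$$
2. *For every diffuse sampler and bounded objective, there is an objective with the same weight law for which*
$$H^2(q_K,\pi)\ge c\,\pi(W\ge C_0K). \tag{4}$$

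The proofs are in Appendices A.2 and A.4.1. The bound can also be expressed through the population effective sample size $\mathrm{ESS}=K/\mathbb E_pW^2$.

**Corollary 3.2** (Effective sample size and threshold).

1. *For every sampler, objective and $K\ge2$,*
$$H^2(q_K,\pi)\le C\sqrt{\frac{\log\big(2+\log K+\mathrm{KL}(p\|\pi)\big)}{\mathrm{ESS}}}.$$
*The exponent $1/2$ of ESS cannot be improved.*
2. *Consider a sequence of problems with $D=\mathrm{KL}(\pi\|p)\to\infty$, $\mathbb E_\pi(\log W-D)^4=O(D^2)$ and $\mathrm{KL}(p\|\pi)\le e^{O(D)}$. Fix $\varepsilon>0$. If $K\ge e^{(1+\varepsilon)D}$, then $H(q_K,\pi)\to0$. If $K\le e^{(1-\varepsilon)D}$, the samplers are diffuse and each objective is bounded, then some objectives with the same weight laws have $\liminf H(q_K,\pi)>0$.*

The moment conditions describe the usual high-dimensional regime, in which the log-weight behaves like a sum of many independent terms. The martingale argument also applies directly to a finite-step algorithm.

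**Theorem 3.3** (No accumulation over steps). *For every sequential sampler, any number of steps, $K\ge2$ and $M\ge1$,*

$$H^2(q_K^{\rm roll},\pi)\le C\Big[a_M+\frac MK\log(K+b_M)\Big].$$

### 3.2 SCALING BELOW THE THRESHOLD

Practical budgets are usually far below $e^{\mathrm{KL}}$. One might expect exact draws to give partial progress in this range, as best-of-$K$ selection does. They need not.

**Theorem 3.4** (Arbitrary scaling curves). *Fix a diffuse sampler, a finitely supported law $\mu$ on $\mathbb R$ with at least three atoms, an integer $K_{\max}$ and $\varepsilon>0$. For each $2\le K\le K_{\max}$, choose any atom $y_K$ of $\mu$ other than the largest. For every sufficiently large $\lambda$, there is one objective $J$ with law $\mu$ under $p$ such that*

$$q_K(J=y_K)\ge1-\varepsilon\qquad\text{for all }2\le K\le K_{\max}.$$

For example, let the loss take the values $0$, $0.99$ and $1$, with $p(J=0)=0.999$. Then $\mathrm{ESS}/K\ge0.999$ for every $\lambda$. Guidance can nevertheless return loss $0.99$ at every even budget and loss $0$ at every odd budget in the range. In particular, Equation 3 must depend on the lower tail of the weights.

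The next theorem shows that harm can persist almost up to the threshold.

**Theorem 3.5** (Harm up to the threshold). *Fix a diffuse sampler, $\lambda\ge2$ and $A\ge1$. There is a bounded objective $J\ge0$ with $\mathbb E_pJ\le1$ and $|\mathrm{KL}(\pi\|p)-\log\lambda|\le C$ such that:*

1. *one-draw guidance has expected loss at most $1$, and the best of $K$ unguided samples has expected loss at most $1/(2K-1)$;*
2. *$q_K(J\ge A)\ge1-CK/\lambda$ for every $K\ge2$;*
3. *$H^2(q_K,\pi)\le C\sqrt{\lambda\log(\lambda+\log K)/K}$ for every $K\ge2$.*

Here $A$ is arbitrary. The loss is at least $A$ with high probability throughout $2\le K\ll\lambda$, and the output is accurate once $K\gg\lambda\log\lambda$.

Both theorems, proved in Appendix A.4, rest on the same mechanism. The mean guide prefers states from which the best of $K$ continuations is good. For $K\ge2$, this criterion values diversity among the remaining outcomes, although the sampler will return only one of them. A suitable objective repeatedly removes some diversity and then offers to restore it at the price of a higher loss. The guide accepts each offer.

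### 3.3 RULES THAT CANNOT HARM

**Proposition 3.6.** *Let $J$ be bounded, and consider any sampler in the small-step limit.*

1. *One-draw guidance, and hence unweighted averaging at any budget, has expected loss at most $\mathbb E_pJ$.*
2. *If $J$ takes two values, its law under $q_K$ depends only on $K$, $\lambda$ and its law under $p$, and $\mathbb E_{q_K}J\le\mathbb E_pJ$.*
3. *Replace $\tilde w_i$ by $\frac{K-1}{K}W_i/\sum_{j\ne i}W_j$. For every $K\ge2$, the expected loss is at most $-\lambda^{-1}\log\mathbb E_pe^{-\lambda J}\le\mathbb E_pJ$. The output law converges to $\pi$ as $K\to\infty$.*

Part 2 shows that Theorem 3.4 needs three values. Part 3 locates the harm in the presence of a draw's own weight in its denominator. Removing that weight makes the mean guide parallel to the exact guide. It can also greatly increase variance, so we do not claim that the modified rule is efficient.

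## 4 CONCLUSION

With continuation draws, the weight law certifies the final output once the budget passes the importance-sampling threshold. Below that threshold it cannot certify accuracy, and it may not even fix the sign of the gain. Any advantage of weighted averaging at small budgets must therefore come from structure that the weights do not record. Identifying such structure in real objectives is a natural next step.

## A THEORY

We prove the upper bounds first. We then show how to realize a decision tree inside a sampler, and use this for the three negative results.

**Notation and conventions.** Let $\mathbb P$ be the unguided path law and $(\mathcal F_t)$ the Brownian filtration. Put $\mathbb P^*=W\cdot\mathbb P$, and write $\mathbb E_t$ and $\mathbb E_t^*$ for conditional expectations. For an Itô process $N$, let $DN$ be its $dB$ integrand. Set $h_t=\mathbb E_tW$ and $g^*=Dh/h$. Then $B^*=B-\int g^*dt$ is a $\mathbb P^*$-Brownian motion, and $N/h$ is a $\mathbb P^*$-martingale whenever $N$ is a $\mathbb P$-martingale.

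With $\varphi_t(u)=\mathbb E_te^{-uW}$, Equation 2 becomes the Brownian drift

$$g_t=-K\int_0^\infty\varphi_t(u)^{K-1}D\varphi_t(u)\,\frac{du}u. \tag{5}$$

This formula is unchanged by rescaling $W$, and it makes sense for objectives that depend on the whole path. The guided path law $\mathbb Q_K$ has Girsanov density $\exp(\int g\cdot dB-\frac12\int|g|^2dt)$. For bounded objectives this density has mass one (Lemma A.3). Otherwise, any mass lost to explosion may be assigned arbitrarily.

For a law $\mu$ of the loss and i.i.d. $J_i\sim\mu$, define

$$L_K(\mu)=\mathbb E\log\frac1K\sum_{i=1}^Ke^{-\lambda J_i},\qquad m_K(\mu)=\mathbb E\min_{i\le K}J_i.$$

The identity $\log S=\int_0^\infty(e^{-u}-e^{-uS})\,du/u$ gives

$$L_K(\mu)=-\log K+\int_0^\infty\Big(e^{-u}-\big(\mathbb E_\mu\exp(-ue^{-\lambda J})\big)^K\Big)\frac{du}u. \tag{6}$$

Hence $L_K$ is concave in $\mu$. Comparing a sum with its largest term also gives

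$$-\lambda m_K-\log K\le L_K\le-\lambda m_K. \tag{7}$$

### A.1 TWO MARTINGALE ESTIMATES

**Lemma A.1.** *Let $V$ be continuous, adapted and increasing, with $\mathbb E[V_1-V_S\mid\mathcal F_S]\le1$ at every stopping time $S$. Every continuous square-integrable martingale $N$ satisfies $\mathbb E\int N^2dV\le4\,\mathbb EN_1^2$.*

*Proof.* Stopping when $N^2$ first reaches $y$ gives $\mathbb E\int\mathbf 1\{N^2\ge y\}\,dV\le\Pr(\sup N^2\ge y)$. Integrate over $y$ and apply Doob's inequality. □

**Lemma A.2.** *For every stopping time $\tau\le1$,*

$$H^2(\mathbb Q_K,\mathbb P^*)\le4\,\mathbb P^*(\tau<1)+C\,\mathbb E^*\!\int_0^\tau|g-g^*|^2dt.$$

*For a path law $\mathbb Q\ll\mathbb P^*$ with $T$ discrete steps, the corresponding bound is $4\,\mathbb P^*(\tau<T)+C\,\mathbb E^*\sum_{t<\tau}\eta_t$. Here $\eta_t$ is the squared Hellinger distance between the two transition kernels at step $t$.*

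*Proof.* Let $\Pi$ be the square root of the likelihood-ratio process relative to $\mathbb P^*$, and let $\Psi(z)=2(1-z)/(1+z)$. Then $\Psi(z)\ge1-z$, $|\Psi|\le2$ and $\Psi(1)=0$. Hence $H^2$ is at most $\mathbb E^*\Psi(\Pi_\tau)$ plus four times the probability of stopping early.

Both $z\Psi'$ and $z^2\Psi''$ are bounded. In continuous time, apply Itô's formula with
$$d\Pi/\Pi=\tfrac12(g-g^*)\cdot dB^*-\tfrac18|g-g^*|^2dt.$$
In discrete time, $\Pi_{t+1}=\Pi_t(1+\xi)$ with $\mathbb E_t^*\xi=-\eta_t$ and $\mathbb E_t^*\xi^2=2\eta_t$. Sum the inequality $\Psi(z(1+\xi))\le\Psi(z)+z\Psi'(z)\xi+C\xi^2$. It follows from Taylor's theorem when $|\xi|\le\frac12$, and from boundedness otherwise. □

Passing from paths to outputs cannot increase Hellinger distance.

### A.2 UPPER BOUNDS

#### A.2.1 A STOPPING TIME

This construction applies in continuous and discrete time. Write $a=a_M$ and $b=b_M$, and define the $\mathbb P^*$-martingales

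$$e_t(u)=\mathbb E_t^*e^{-uW},\qquad\kappa_t(u)=\mathbb E_t^*\frac{1-e^{-uW}}{uW},\qquad\rho_t(u)=\mathbb E_t^*\min(1,uW).$$

They satisfy

$$1-\rho_t\le e_t\le\kappa_t\le1,\qquad1-\varphi_t=uh_t\kappa_t,\qquad-\partial_u\varphi_t=h_te_t. \tag{8}$$

In particular, the terminal variances of $e(u)$ and $\kappa(u)$ are at most $\mathbb E^*\min(1,uW)^2$. Since $\min(z,1/z)\le2/(1+z)$,

$$\int_0^{1/M}\mathbb E^*\min(1,uW)^2\,\frac{du}u\le2a. \tag{9}$$

Put $x_t=Kh_t/M$ and $\ell_t=\int_{1/M}^\infty\varphi_t(u)\,du/u$. The inequality $e^{-z}\le1/(1+z)$ gives $\ell_0\le b$. Thus $1/x$ and $\ell/x$ are nonnegative $\mathbb P^*$-martingales, with means $M/K$ and at most $bM/K$.

For a parameter $n\ge1$, let $\tau$ be the first time at which

$$\rho_t(1/M)\ge\tfrac12,\qquad x_t\le n,\qquad\text{or}\qquad\ell_t\ge(1+b)x_t,$$

or the terminal time if there is none. The maximal inequality gives

$$\mathbb P^*(\text{early stop})\le3a+(n+1)M/K. \tag{10}$$

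We may assume that the right side is less than one, since otherwise the theorems are trivial. Then $\tau>0$.

For $t<\tau$ and $u\le1/M$, Equation 8 gives $\kappa_t(u)\ge\frac12$, so $\varphi_t(u)\le e^{-uh_t/2}$. In particular,

$$\varphi_t(1/M)^j\le e^{-x_t/4}\qquad\text{for }j\ge K/2. \tag{11}$$

Let $k_t(u)=Kh_t\varphi_t(u)^{K-1}$ and $\zeta=Kuh_t$. In the same range,

$$uk_t(u)\le\zeta e^{-\zeta/4}\le2,\qquad\int_0^{1/M}\!k_t\,du\le4,\qquad\int_0^{1/M}\!k_te_t\,du=1-\varphi_t(1/M)^K. \tag{12}$$

The last identity holds because $k_te_t=-\partial_u(\varphi_t^K)$.

#### A.2.2 WEIGHTED GRADIENTS

*Proof of Theorem 3.1(1).* Choose $n=C\log(2+b)$ so that $(1+b)x^2e^{-x/4}\le1$ for $x\ge n$. By continuity, the preceding bounds also hold at time $\tau$.

Equation 8 gives $-D\varphi=uh(\kappa g^*+D\kappa)$. This shows that Equation 5 converges absolutely near $u=0$. It converges near infinity by Cauchy–Schwarz, because $\ell_0<\infty$. The same bounds give $\int|g|^2dt<\infty$ almost surely.

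Splitting the integral at $1/M$ and using Equation 12, we obtain $g-g^*=I_1+I_2+I_3+I_4$, where

$$I_1=\int_0^{1/M}k_t\,D\kappa_t\,du,\qquad I_2=g^*\int_0^{1/M}k_t(\kappa_t-e_t)\,du,$$

$$I_3=-\varphi_t(1/M)^Kg^*,\qquad I_4=-\int_{1/M}^\infty D(\varphi_t^K)\,\frac{du}u.$$

We bound each term in the norm $\|I\|^2=\mathbb E^*\int_0^\tau|I|^2dt$.

*First term.* Cauchy–Schwarz and Equation 12 give $|I_1|^2\le8\int_0^{1/M}|D\kappa_t(u)|^2du/u$. Itô's isometry and Equation 9 yield $\|I_1\|^2\le16a$.

*Second term.* Since $0\le\kappa_t-e_t\le\rho_t$,

$$|I_2|^2\le C\int_0^{1/M}\rho_t(u)^2\,\frac{\zeta\,|g^*|^2}{(1+\zeta)^3}\,\frac{du}u.$$

For fixed $u$, we have $d\zeta=\zeta(g^*\cdot dB^*+|g^*|^2dt)$. The process $\zeta/(1+\zeta)$ lies in $[0,1]$, and its drift is exactly $\zeta(1+\zeta)^{-3}|g^*|^2$. The integral of this drift therefore satisfies the hypothesis of Lemma A.1 under $\mathbb P^*$. That lemma and Equation 9 give $\|I_2\|^2\le Ca$.

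*Third term.* Equation 11 gives $|I_3|\le|g^*|/x$. Since $D(1/x)=-g^*/x$ and $x_\tau\ge1$,

$$\|I_3\|^2\le\|g^*/x\|^2\le\mathbb E^*x_\tau^{-2}\le\mathbb E^*x_\tau^{-1}=M/K. \tag{13}$$

*Fourth term.* For finite $N$, let $Y_t=\int_{1/M}^N\varphi_t(u)^Kdu/u$. This is a bounded $\mathbb P$-submartingale, and on $[0,\tau]$,

$$0\le Y\le e^{-x/4}\ell\le(1+b)xe^{-x/4}\le1/x.$$

Under $\mathbb P^*$, the drift of $Y^2$ is at least

$$|DY|^2+2Y\,DY\cdot g^*\ge\tfrac12|DY|^2-2Y^2|g^*|^2.$$

Localization and Equation 13 give $\|DY\|^2\le2M/K+4M/K$. Letting $N\to\infty$, Fatou's lemma gives $\|I_4\|^2\le6M/K$.

Thus $\|g-g^*\|^2\le C(a+M/K)$. Lemma A.2 and Equation 10 complete the proof. □

*Proof of Corollary 3.2.* For part 1, let $\Lambda=\log(2+\log K+\mathrm{KL}(p\|\pi))$ and $M=(K\,\mathbb E_pW^2/\Lambda)^{1/2}$. If $M\notin[1,K]$, the claim is trivial. Otherwise use $a_M\le\mathbb E_pW^2/M$ and $\log(2+b_M)\le C\Lambda$. Optimality is proved in Appendix A.4.1.

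For part 2, take $M=e^{(1+\varepsilon/2)D}$. The function $\log(1+e^z)$ is increasing and 1-Lipschitz, so

$$a_M\le e^{-\varepsilon D/4}+\mathbb E_\pi(\log W-D-\varepsilon D/4)_+\le e^{-\varepsilon D/4}+\frac{O(D^2)}{(\varepsilon D/4)^3}\to0.$$

The other term in Equation 3 is $O(De^{-\varepsilon D/2})$. Below the threshold, Markov's inequality gives $\pi(W\ge C_0K)\to1$, and Equation 4 applies. □

#### A.2.3 ROLLOUT RESAMPLING

*Proof of Theorem 3.3.* We may assume $K\ge6$. Choose $n=C\log(K+b)$ so that $K^2(1+b)x^2e^{-x/4}\le1$ for $x\ge n$. Put
$$\chi_t(u)=\mathbb E_t[uWe^{-uW}]=uh_te_t(u),\qquad\epsilon_t=\varphi_t(1/M)^K.$$

Relative to the unguided kernel, the target kernel has density $R_t=h_{t+1}/h_t$. Integrating out the other $K-1$ continuations shows that the algorithm's kernel has density

$$K\int_0^\infty\varphi_t(u)^{K-1}\chi_{t+1}(u)\,\frac{du}u=R_t(1-\epsilon_t+N_t)+Y_t.$$

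Here $N_t=\int_0^{1/M}k_t(e_{t+1}-e_t)\,du$. The term $Y_t$ is the part of the integral over $u>1/M$, and $\mathbb E_tY_t=\epsilon_t$.

Write $R_t=(1-\epsilon_t)R_t+\epsilon_tR_t$. Subadditivity of $(y,z)\mapsto(\sqrt y-\sqrt z)^2$ gives

$$2\eta_t\le\frac{\mathbb E_t^*N_t^2}{1-\epsilon_t}+\frac{2\operatorname{Var}_tY_t}{\epsilon_t}+2\epsilon_t\,\mathbb E_t(\sqrt{R_t}-1)^2.$$

We sum each term over $t<\tau$ and take its $\mathbb P^*$-expectation.

*First term.* We have $\epsilon_t\le\frac12$ and $N_t^2\le8\int_0^{1/M}(e_{t+1}-e_t)^2du/u$. Orthogonality of martingale increments and Equation 9 bound the total by $32a$.

*Second term.* Let $V_t=\int_0^\infty\mathbb E_t(\chi_{t+1}-\chi_t)^2du/u$. Cauchy–Schwarz and Equation 11 give

$$\operatorname{Var}_tY_t/\epsilon_t\le K^2\varphi_t(1/M)^{K-3}\ell_tV_t\le V_t/x_t.$$

Changing measure back to $\mathbb P$,

$$\mathbb E^*\sum_t\frac{V_t}{x_t}=\frac MK\,\mathbb E\sum_tV_t\le\frac MK\,\mathbb E\int_0^\infty(uW)^2e^{-2uW}\frac{du}u=\frac M{4K}.$$

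*Third term.* We have $\epsilon_t\le K^{-2}x_t^{-1/2}$ and

$$x_t^{-1/2}\,\mathbb E_t(\sqrt{R_t}-1)^2=2\big(x_t^{-1/2}-\mathbb E_t^*x_{t+1}^{-1/2}\big).$$

The sum telescopes, and the total is at most $4K^{-2}$.

Lemma A.2 and Equation 10 complete the proof. □

### A.3 DECISION TREES INSIDE A SAMPLER

**Lemma A.3** (Stability). *Fix $K$, $\lambda$ and a bound on $|J|$. Over all path objectives obeying this bound, the Girsanov densities have mean one and are uniformly bounded in $L^s(\mathbb P)$ for some $s>1$. The total variation distance between the guided laws of $J$ and $J'$ tends to zero uniformly as $\|J-J'\|_{L^2(\mathbb P)}\to0$.*

*Proof.* Use the unnormalized weights $e^{-\lambda J}$, which lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. On this interval, $w\mapsto e^{-uw}$ has Lipschitz constant $ue^{-uw_-}$, which is integrable against $du/u$. Minkowski's inequality in Equation 5 therefore bounds $\mathbb E[\int_S^1|g|^2dt\mid\mathcal F_S]$ uniformly over stopping times and objectives.

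In other words, $\int g\cdot dB$ has bounded BMO norm. The stochastic exponential of such a martingale has mean one and is bounded in $L^s$, where $s>1$ and the bound depend only on that norm (Kazamaki, 1994, Theorems 2.3 and 3.1).

For two objectives, the integrands in Equation 5 satisfy
$$|\varphi^{K-1}D\varphi-\varphi'^{K-1}D\varphi'|\le|D\varphi-D\varphi'|+K|\varphi-\varphi'|\,|D\varphi|.$$
Apply Itô's isometry to the first term and Lemma A.1, with $V=\langle\varphi\rangle$, to the second. Integrating in $u$ bounds $\|g-g'\|_{L^2(\mathbb P\times dt)}$ by a fixed multiple of $\|J-J'\|_2$. The log-densities are therefore close in $L^1$.

Finally, the densities satisfy $|Z-Z'|\le\max(Z,Z')\min(1,|\log Z-\log Z'|)$. Hölder's inequality finishes the proof. □

**Lemma A.4** (One decision). *Let $J$ be bounded. Suppose that, during some time interval, its conditional law under $\mathbb P$ is $(1-\theta_t)\mu_0+\theta_t\mu_1$, where the martingale $\theta_t$ starts at $\theta_0\in(0,1)$ and ends in $\{0,1\}$. Put $L(\theta)=L_K((1-\theta)\mu_0+\theta\mu_1)$. Under $\mathbb Q_K$, the conditional probability of ending at $1$ is*

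$$\int_0^{\theta_0}e^{-2L(\theta)}d\theta\Big/\int_0^1e^{-2L(\theta)}d\theta. \tag{14}$$

*If $z=\theta_0\big(L(1)-L(\theta_0/2)\big)>0$, the probability of ending at $0$ is at most $1/z$.*

*Proof.* Equations 5 and 6 give $g=L'(\theta)D\theta$. Under $\mathbb Q_K$, the process $\theta$ has drift $L'(\theta)|D\theta|^2$. Hence $\int_0^{\theta_t}e^{-2L}$ is a bounded martingale, which proves Equation 14.

Let $\gamma=z/\theta_0$. By concavity, $L(\theta)-L(\theta_0/2)$ is at most $0$ for $\theta\le\theta_0/2$, and at least $\gamma(\theta-\theta_0/2)$ thereafter. The probability of ending at $0$ is thus at most $(2\gamma)^{-1}/(\theta_0/2)$. □

A *decision tree* is a finite binary tree whose nodes carry laws of bounded support. Each internal node is a mixture $(1-\theta_0)\mu_0+\theta_0\mu_1$ of its children. The *$K$-walk* descends from the root with the probabilities in Equation 14.

**Lemma A.5** (Realization). *Fix a diffuse sampler, a decision tree, $\lambda$, $K_{\max}$ and $\varepsilon>0$. There are an objective $J(x)$, having exactly the root law under $p$, and an assignment of a leaf to each output $x$, such that:*

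1. *For each $K\le K_{\max}$, the leaf distribution under $q_K$ is within $\varepsilon$ in total variation of that of the $K$-walk. With $q_K$-probability at least $1-\varepsilon$, the loss is within $\varepsilon$ of the support of the assigned leaf's law.*
2. *The leaf distribution under $\pi$ is within $\varepsilon$ of the distribution proportional to each leaf's mixture weight times its mean of $e^{-\lambda J}$.*

*Proof.* We first show that the output contains approximately fresh randomness after every time $T<1$.

Since $p$ is atomless, some function $U(X_1)$ is uniform on $[0,1]$. Its conditional law given $\mathcal F_T$ has a density. By the Riemann–Lebesgue lemma, the conditional law of $U'=jU\bmod1$ approaches the uniform law as $j\to\infty$, in expected Wasserstein distance.

Fix a large $j$, choose $T<T''<T'<1$, and put
$$Z=\mathbb E_{T''}U'+\delta(B^1_{T'}-B^1_{T''}).$$
For $T''$ near $1$ and small $\delta>0$, the variable $Z$ is close to $U'$ in $L^1$. Its conditional distribution function given $\mathcal F_T$ is continuous. Let $\tilde U$ be that function evaluated at $Z$. Then $\tilde U$ is uniform, independent of $\mathcal F_T$, and $\mathcal F_{T'}$-measurable. It is the optimal monotone coupling of $Z$ to a uniform variable, so $\mathbb E|\tilde U-U'|$ can be made arbitrarily small.

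Let the tree have depth $n$. Iterating gives times $0=T_0<\dots<T_{n+1}<1$ and uniforms $\tilde U_i$. Each is $\mathcal F_{T_i}$-measurable, independent of $\mathcal F_{T_{i-1}}$, and arbitrarily close to a function $U_i'$ of the output. Use $\tilde U_1,\dots,\tilde U_n$ to descend the tree with its mixture probabilities. Evaluate the resulting leaf's quantile function at $\tilde U_{n+1}$ to obtain a path objective $\tilde J$. Lemma A.4 applies to $\tilde J$ at each stage, so under its guided law the descent is exactly the $K$-walk.

Apply the same procedure to the $U_i'$. This gives a leaf and a loss $J'$ that depend only on the output. The procedure is bounded and almost everywhere continuous in the uniforms. Hence the two leaves agree with $\mathbb P$-probability tending to one, and $\|J'-\tilde J\|_2\to0$.

On an atomless space, $J'$ is its own quantile function evaluated at some uniform function of $x$. Replacing this quantile function by that of the root law gives an objective $J$ with exactly the root law and $\|J-J'\|_2\to0$.

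Lemma A.3 now makes the guided laws of $J$ and $\tilde J$ close. Its uniform $L^s$ bound shows that exceptional events of small $\mathbb P$-probability remain negligible under guidance. This proves part 1. Part 2 follows because the weights are bounded above and below. □

### A.4 THE THREE CONSTRUCTIONS

#### A.4.1 A LOWER BOUND FOR EVERY WEIGHT LAW

*Proof of Theorem 3.1(2).* Let $C_0=2\cdot10^4$, $E=\{W\ge C_0K\}$ and $\alpha=\pi(E)$. We may assume $\alpha>0$. Then $\beta=p(E)/\alpha\le1/(C_0K)$.

For $0\le x\le101$, let $\mu_x$ give $E$ probability $\beta x$, keeping the original conditional laws on $E$ and its complement. Thus $\mu_\alpha$ is the original law. The function $h(x)=\mathbb E_{\mu_x}W$ is affine, with $h(\alpha)=1$ and slope $1-\beta\,\mathbb E_p[W\mid E^c]\in[1-1/C_0,1]$.

We claim that $L(x)=L_K(\mu_x)$ is nearly linear. Let $G(j)$ be the expected logarithm of the weight sum when exactly $j$ draws lie in $E$. Every weight in $E$ exceeds every weight outside it, so the increments $G(j+1)-G(j)$ are nonnegative and nonincreasing. The derivative $L'(x)$ is $K\beta$ times their average over $j\sim\mathrm{Bin}(K-1,\beta x)$. This variable is zero with probability at least $0.99$. Hence

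$$0.99\gamma\le L'(x)\le\gamma,\qquad\text{where }\gamma=L'(0).$$

Let $\delta=\alpha/100$. Split $\mu_\alpha$ into the children $\mu_{\alpha-\delta}$ and $\mu_{\alpha-\delta+y}$, with $y\in\{1,100\}$. The target gives the second child probability

$$q^*=(\delta/y)\big(1+(y-\delta)h'\big).$$

Let $q$ be its probability under the $K$-walk. Equation 14 is nondecreasing in the function $L'$, which gives two cases.

- If $\gamma\le2/3$, take $y=1$. Then $q\le(1-e^{-4\delta/3})/(1-e^{-4/3})\le1.82\delta$, while $q^*\ge1.98\delta$.
- If $\gamma>2/3$, take $y=100$. Then $q\ge1-e^{-1.32\delta}\ge1.3\delta$, while $q^*\le1.01\delta$.

In both cases, $(\sqrt q-\sqrt{q^*})^2\ge c\alpha$. Lemma A.5 with sufficiently small tolerance proves Equation 4. □

**Optimality in Corollary 3.2(1).** Let $W'$ equal $C_0K$ with probability $1/(2C_0K)$, and otherwise equal the constant that makes its mean one. Let the root be an equal mixture of two branches, with weights $K^{-1/2}W'$ and $2-K^{-1/2}$. Then $\mathbb E_pW^2\le C$ and $\mathrm{KL}(p\|\pi)=O(\log K)$.

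Split the first branch as in the preceding proof, with $\alpha=1/2$. The two conditional leaf distributions then have Hellinger affinity at most $1-c$, and the target mass of the branch is $K^{-1/2}/2$. Minimizing over the branch's guided mass gives $H^2\ge cK^{-1/2}$. Lemma A.5 realizes this example.

#### A.4.2 ARBITRARY SCALING CURVES

*Proof of Theorem 3.4.* Let the atoms be $j_1<\dots<j_m$. We work in the simplex of laws $\nu$ on these atoms. With $S_i=\nu(J>j_i)$,

$$m_K(\nu)=j_1+\sum_{i<m}(j_{i+1}-j_i)S_i^K.$$

This is strictly convex in $\nu$ for $K\ge2$.

Say that $K$ can *move* from $\nu$ to $\nu_1$ if $\nu$ lies strictly between $\nu_1$ and some $\nu_0$ with $m_K(\nu_1)<m_K(\nu_0)$. By convexity, the maximum of $m_K$ between $\nu$ and $\nu_1$ is then less than $m_K(\nu_0)$. Equations 7 and 14 show that the $K$-walk chooses $\nu_1$ with probability tending to one as $\lambda\to\infty$.

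*Improving moves.* From an interior law $\nu$, one can move to any $\nu_1$ with $m_K(\nu_1)<m_K(\nu)$. Indeed, extend the segment slightly beyond $\nu$ and use convexity.

*Worsening moves.* Fix $K$ and an interior starting law. Let $y^*$ be the supremum of $m_K$ over interior laws reachable in finitely many moves. We claim that $y^*=j_m$.

Suppose not, and choose an interior law $\nu^*$ with $m_K(\nu^*)=y^*$. The simplex has dimension at least two, so there is a small nonzero direction $\xi$ tangent to the level set at $\nu^*$. Strict convexity gives $m_K(\nu^*\pm\xi)>y^*$.

Mix $\nu^*$ slightly with the point mass at $j_1$. The resulting law $\nu^\circ$ satisfies
$$m_K(\nu^\circ)<y^*<m_K(\nu^\circ\pm\xi),$$
so it is reachable by an improving move. If the values at $\nu^\circ\pm\xi$ tie, extend one end slightly to break the tie. One of the two ends is now reachable, contradicting the definition of $y^*$.

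Since $y^*=j_m$, a final improving move reaches the point mass at any atom other than $j_m$.

*Separating budgets.* At an interior law, consider the direction that changes $(S_1,S_2)$ by $(s,-1)$ and fixes the other coordinates. The derivative of $m_K$ in this direction has the sign of

$$(j_2-j_1)s-(j_3-j_2)(S_2/S_1)^{K-1}.$$

This expression is strictly increasing in $K$. For any $k$, we can choose $s$ so that its sign changes between $k$ and $k+1$. A small symmetric split then sends the budgets $K\le k$ to one interior child and the budgets $k<K\le K_{\max}$ to the other.

Repeat until each budget has its own node, and attach to that node a sequence of moves ending at $y_K$. The tree is finite and independent of $\lambda$. For large $\lambda$, each $K$-walk reaches its prescribed leaf with probability at least $1-\varepsilon/2$. Lemma A.5 completes the proof. □

#### A.4.3 HARM UP TO THE THRESHOLD

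*Proof of Theorem 3.5.* For part 2, it suffices to treat $2\le K\le c\lambda$ with a small absolute $c\le1$. We describe laws by their survival functions, and truncate them at the end. The root is

$$S(x)=(1+x)^{-2},\qquad\text{with density }f(x)=2(1+x)^{-3},\quad x\ge0.$$

For any survival function $G$, we have $m_K(G)=\int_0^\infty G^K$. In particular, $m_K(S)=1/(2K-1)$.

*A cycle that increases the loss.* Let $\omega$ be a large absolute constant, and set

$$r=1+\omega^{-3},\qquad S_r(x)=S(x/r),\qquad\psi(x)=\frac{xf(x)\sin(\omega\log x)}{2\omega},\qquad G_\pm=2S-S_r\pm\psi.$$

The density of $S_r$ lies between $f/r$ and $r^2f$, and $|\psi'|\le(\frac12+\frac1\omega)f$. Hence $G_\pm$ are survival functions. Every mixture of them with $S_r$ has density between $f/4$ and $2f$, and therefore hazard rate at most $16$. Also,
$$0\le S_r-S\le2\omega^{-3}xf.$$

A cycle consists of two equal splits. The first splits $S$ into $S\pm\psi/2$. The second splits $S\pm\psi/2$ into $G_\pm$ and $S_r$. We show that the walk prefers $S_r$ after either outcome of the first split.

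Lemma A.4 compares $S_r$ with the mixture

$$\tfrac14S_r+\tfrac34G_\pm=S+\Delta,\qquad\Delta=-\tfrac12(S_r-S)\pm\tfrac34\psi.$$

Let $V$ be the minimum of $K$ draws from $S$, with density $KS^{K-1}f$. The beta integral gives

$$\big|\mathbb EV^{1+i\omega}\big|=\frac{|\Gamma(2+i\omega)\Gamma(2K-1-i\omega)|}{\Gamma(2K)}\le\frac{|\Gamma(2+i\omega)|}{2K-1}.$$

The numerator on the right decays exponentially in $\omega$. Thus, for large $\omega$, the linear term satisfies
$$K\int S^{K-1}\Delta\ge-2\omega^{-3}/K.$$

The remainder $(S+\Delta)^K-S^K-KS^{K-1}\Delta$ is nonnegative. Where $\Delta\ge0$, it is at least $\binom K2S^{K-2}\Delta^2$. Consider the points $x\in[1/(2K),1/K]$ at which $\pm\sin(\omega\log x)\ge\frac12$. They have measure at least $c/K$, and on them $\Delta\ge c/(K\omega)$ and $S^{K-2}\ge e^{-2}$. These constants do not depend on $K\ge2$ or on large $\omega$. The remainder therefore integrates to at least $c/(K\omega^2)$.

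Since $m_K(S_r)=r\,m_K(S)$, we can fix $\omega$ so that

$$m_K(S+\Delta)-m_K(S_r)\ge\frac{c\omega^{-2}-3\omega^{-3}}K\ge\frac{c'}K\qquad\text{for all }K\ge2, \tag{15}$$

with an absolute $c'>0$.

*From minima to weights.* Suppose that a law has hazard rate at most $16$. Given the smallest of $K$ draws, each other draw has an excess whose density is at most $16$. Jensen's inequality gives

$$-\lambda m_K\le L_K+\log K\le-\lambda m_K+\log(1+16K/\lambda). \tag{16}$$

*Iteration.* Whenever the walk reaches $S_r$, repeat the cycle with all losses multiplied by $r$. In cycle $j=0,1,\dots$, the gap in Equation 15 is multiplied by $r^j$, and the hazard rates only decrease. By Equation 16, the quantity $z$ in Lemma A.4 is at least $c\lambda r^j/K$. The probability of leaving the intended route is therefore at most $CK/\lambda$, however many cycles are used.

*The last split.* Stop at a scale $\Lambda=r^n\ge24A\lambda$. Split the law $S(x/\Lambda)$ according to whether $J\in[2A,3A]$. This event has probability $\theta_0\ge A/\Lambda$, and its conditional law has $L(1)\ge-3A\lambda$.

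The mixture at $\theta_0/2$ has survival function at least $S(x/\Lambda)$ for $x\ge3A$. Equation 7 gives $L(\theta_0/2)\le-\lambda(\Lambda/(2K)-3A)$. Hence

$$z\ge\frac{A\lambda}\Lambda\Big(\frac\Lambda{2K}-6A\Big)\ge\frac\lambda{4K}.$$

Altogether, the walk ends with $J\in[2A,3A]$ with probability at least $1-CK/\lambda$.

*Truncation.* Replace $J$ by $\min(J,J_{\max})$ throughout the tree. The argument uses finitely many values of $L_K$, and they converge as $J_{\max}\to\infty$ by dominated convergence. For large $J_{\max}$, the bounds on $z$ therefore hold for a tree of bounded laws. Lemma A.5 with tolerance $1/\lambda$ proves part 2.

For large $J_{\max}$, the root law satisfies
$$\mathbb E_pJ\le1,\qquad c/\lambda\le\mathbb E_pe^{-\lambda J}\le3/\lambda,\qquad\mathbb E_p[\lambda Je^{-\lambda J}]\le3/\lambda.$$
These give $\mathrm{KL}(\pi\|p)=\log\lambda+O(1)$, $\mathbb E_pW^2\le C\lambda$ and $\mathrm{KL}(p\|\pi)\le\lambda$. Part 3 follows from Corollary 3.2(1). Part 1 follows from Proposition 3.6(1) and the value of $m_K(S)$. □

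### A.5 RULES THAT CANNOT HARM

*Proof of Proposition 3.6.* For one draw, $g=DN$ with $N_t=\mathbb E_t[-\lambda J]$. Under guidance, this bounded process has drift $|g|^2\ge0$. Unweighted averaging has the same mean guide. This proves part 1.

For a two-valued objective, apply Lemma A.4 on $[0,1]$, with $\theta_t$ the conditional probability of the better value. Since $L$ is increasing, Equation 14 is at least $\theta_0$. This proves part 2.

For part 3, independence makes the mean guide equal to $\gamma_tg^*$, where

$$\gamma_t=h_t\,\mathbb E_t\Big[\Big(\frac1{K-1}\sum_{j=2}^KW_j\Big)^{-1}\Big]\ge1$$

by Jensen's inequality. Under guidance, the bounded process $\log h_t$ has drift $(\gamma_t-\frac12)|g^*|^2\ge0$. Thus the guided expectation of $\log W$ is nonnegative, which is the claimed inequality.

Since the weights are bounded above and below, $\gamma_t\to1$ uniformly as $K\to\infty$. Girsanov's formula bounds the divergence of $\pi$ from the output law by $\sup(\gamma_t-1)^2\,\mathrm{KL}(\pi\|p)$, which tends to zero. □

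### A.6 RELATION TO ESTABLISHED RESULTS

The contributions are Theorems 3.1 and 3.3–3.5, Corollary 3.2, and the realization lemma. Several ingredients are classical. The functional $L_K$ is the importance-weighted bound of Burda et al. (2016). Controlling covariances through the quadratic variation of conditional expectations is standard in stochastic localization (Eldan, 2013). Lemma A.1 is the martingale Carleson inequality, and Lemma A.2 is a version of the usual Hellinger-process estimates (Jacod & Shiryaev, 2003, Ch. V). Equation 14 is a scale-function formula, and Proposition 3.6(1) is the usual policy-improvement argument.

The worsening moves in Appendix A.4.2 parallel a known phenomenon in decision theory. An agent who strictly values mixing lotteries can be led through voluntary choices to a worse outcome (Green, 1987). We show that finite-draw guidance behaves as such an agent inside every diffuse sampler, and that one construction can exploit all budgets up to a constant multiple of $e^{\mathrm{KL}}$.

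## B SCOPE AND LIMITATIONS

Our results concern stochastic samplers with continuation draws. They do not cover Gaussian surrogate draws or guided probability-flow ODEs. The gradient results concern the small-step limit, while Theorem 3.3 holds for any finite number of steps. The summaries are population quantities, and a small pilot can miss the rare weights that determine them.

The hard objectives vary on widely separated scales, and we do not claim that they are typical. By Lemma A.3, they can be replaced by smooth bounded objectives, with an arbitrarily small change in the guided laws and an arbitrarily small Wasserstein change in the weight law.

## C RELATED WORK

### C.1 MONTE CARLO GUIDANCE

Estimating a control from exponentially weighted rollouts goes back at least to path-integral control (Kappen, 2005). For generative models, Potaptchik et al. (2026) prove convergence to exact guidance, and Q. Zhu et al. (2026) give a total variation bound for a derivative-free estimator. These results use regularity assumptions, and the latter bound can deteriorate as the time grid is refined (Y. Zhu et al., 2026). Our upper bounds depend only on the weight law.

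The closest finite-budget analysis is by Dandapanthula & Boffi (2026). For Gaussian data and quadratic objectives, they show that the $K$-draw output stays within $W_\infty$ distance $O(\sqrt{\log K})$ of the one-draw output. They also exhibit failures of mode selection for Gaussian mixtures. We treat arbitrary objectives, give a sufficient budget with a matching exponent, and show that additional draws can be actively harmful.

### C.2 WEIGHT SUMMARIES AND SAMPLE SIZE

Chatterjee & Diaconis (2018) and Agapiou et al. (2017) relate the accuracy of one importance-sampling estimate to KL divergence and effective sample size. Theorem 3.1 is a counterpart for estimates that are fed back into the sampler. Guarantees for particle methods, such as those of Golowich et al. (2026), depend on the horizon and on intermediate value approximations. Theorem 3.3 requires neither, at the price of a full importance-sampling budget at each step.

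Anonymous (2026) motivates our question by showing that the weight law does not determine one-step gradient accuracy with Gaussian draws. With continuation draws, we find that it controls the final output above the threshold and can leave that output essentially undetermined below it.
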